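# Deterministic Aggregate Bounds with Zero-Failure Anonymity against Smooth Priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A publisher of numerical microdata would like to make two promises that never fail: each aggregate query receives an interval containing its true answer, and no output lets an attacker locate an individual's value. Permutation gives such intervals, but their width can be linear in the number n of records. Pure differential privacy gives no finite intervals, and approximate differential privacy permits rare outputs that expose an individual.

We show that both promises can be kept with nearly optimal accuracy. The attacker knows the algorithm and up to t records. On the other records, he may hold any correlated prior whose log-density is 1/(ke)-Lipschitz in each value. After every output, he can place none of those values in an interval of length e with confidence above 1/k. Yet every SUM query in a workload of hereditary discrepancy H receives an interval of width O(ke(H+t) log⁴ n). For range queries in fixed dimension and fixed t, this is polylogarithmic in n. When t is at most the largest query size, the bound is optimal for the worst sub-table, among all techniques, up to factors polylogarithmic in the numbers of records and queries. With a further polylogarithmic loss, the release can be sampled efficiently in exact real arithmetic.

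## 1. INTRODUCTION

Koudas, Srivastava, Yu and Zhang [15] set two requirements for publishing a numerical sensitive attribute such as salary. Their privacy goal, (k,e)-anonymity, leaves each individual with at least k possible values spanning a range of at least e. Their utility goal is a deterministic lower and upper bound for each aggregate query over the quasi-identifiers. Neither requirement has a failure probability. They met both by permuting values within groups, and showed that this beats generalization.

Their privacy goal was deliberately stated independently of any technique. This raises a question that a comparison of two techniques cannot settle: *how tight can deterministic bounds be, over all ways of releasing the data, if no output may expose an individual?*

Later work obtained much better accuracy by giving up one of the two certainties. Under differential privacy [9], the error is governed by the hereditary discrepancy of the workload [21, 22], which is polylogarithmic for range queries. However, a pure differentially private output is compatible with every table, so it certifies no finite bounds. Mechanisms with bounded noise [8] do certify bounds, but their privacy guarantee allows a failure event. For independent noise on overlapping queries, that event can reveal a value outright [1].

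In this paper we show that neither certainty has to be given up, provided the attacker's knowledge of all but t records is smooth. Our contributions are the following:

- We construct a bounded, correlated noise distribution for every workload. Suppose the attacker's log-density on the records he does not know is β-Lipschitz in each value, so that his prior density for any one value is at most β/2. After **every** output, his posterior density is at most (1+ε)β/2 (Theorem 1).

- With β = 1/(ke), SUM queries receive deterministic bounds of width O(ke(H+t) log⁴ n) (Theorem 2). One release can also serve all ad hoc conditions. A condition of ℓ bits selecting s records then receives width O(ke(√(sℓ)+t) log⁴ n).

- For an explicitly listed workload, we give an exact sampler in real arithmetic, at a further polylogarithmic loss in width. It solves an expected O(log² n) convex programs (Theorem 3).

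- We prove lower bounds for all techniques. They determine the optimal width for the worst sub-table up to polylogarithmic factors, including the additive cost of t (Theorem 4). We also show that preserving the mean and variance, as every permutation does, forces linear width on sorted tables of range O(ke) under our privacy goal (Theorem 5).

The results concern a single release. They are asymptotic, and the constants are large.

Section 2 illustrates the difficulty, and section 3 gives the definitions. Section 4 presents the noise and proves privacy. Section 5 treats query answering and sampling, and section 6 gives the lower bounds. We discuss related work in section 7 and conclude in section 8.

## 2. EXAMPLES

Consider a salary table, with queries that ask for the total salary in a range of ages and zip codes.

**Permutation.** Suppose salary increases with age. Any exchange of salaries then moves money from an older person to a younger one. The errors on queries of the form "age at least a" all have the same sign, so they accumulate. Theorem 5 shows that no choice of groups avoids this.

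**Bounded noise on answers.** Suppose three queries select Ann, Ben, and both together. Each answer receives independent noise with support [−B,B]. With positive probability, the first two reported answers add up to almost 3B more than the third. The attacker then knows that the noise terms are close to B, B and −B, and he recovers both salaries. Bach [1] discusses this attack on census tables.

**Cancelling noise on records.** Pair the records in order of age, and give the members of each pair opposite noise in [−B,B]. Every age range now has error at most 2B. However, the noise need not cancel on ranges of zip codes. Moreover, an attacker who knows one salary learns its partner's.

We will use noise that nearly cancels on all queries without such rigid ties. One difficulty remains. If the release disagrees with the attacker's expectations, he explains as much of the disagreement as possible by noise. His posterior is then pushed toward the boundary of the set of permitted noise vectors, where an individual's value may be fixed. The noise density must resist every such push.

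## 3. BACKGROUND

### 3.1 Privacy and Accuracy of a Release

**Microdata and queries.** There are $n\ge2$ records with public quasi-identifiers and a sensitive vector $x\in\mathbb R^n$. A condition on the quasi-identifiers selects a set $Q\subseteq[n]$, and its SUM is $x(Q)=\sum_{i\in Q}x_i$. A *workload* is a family of $m$ nonempty such sets. Distances and Lipschitz constants refer to the $\ell_1$ norm. Throughout, $k\ge2$ and $t\ge0$ are integers, and $e>0$ is the privacy range.

**Releases.** A *scheme* is a public randomized map from $x$ to an output $Y$. Each output $y$ specifies a bounded set $W(y)$ of tables, and for every $x$ we have $x\in W(Y)$ with probability one. Boundedness says that MIN and MAX have finite bounds. The *width* of $Q$ on $W$ is $\sup_{x',x''\in W}|x'(Q)-x''(Q)|$. The width of $Q$ under a scheme is the supremum over its outputs.

**Attackers.** An attacker is described by a prior distribution for the sensitive vector $X$.

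DEFINITION 3.1. *A prior is* $(t,\beta)$-smooth, *with known set $T$, if $|T|\le t$ and, given any value of $X_T$, the other coordinates have a positive density whose logarithm is $\beta$-Lipschitz.*

For example, take any random table, with any correlations, and add independent Laplace uncertainty of scale $1/\beta$ outside $T$. The result is smooth, because mixtures preserve the Lipschitz condition. Thus the definition covers attackers who are unsure of the population model and learn it from the release, as in [13].

DEFINITION 3.2. *A distribution on $\mathbb R$ is* $(k,e)$-spread *if every closed interval of length $e$ has probability at most $1/k$. A scheme is* $(k,e,t)$-anonymous *if, for every $(t,1/(ke))$-smooth prior and every $i\notin T$, the distribution of $X_i$ given $(Y,X_T)$ is $(k,e)$-spread with probability one.*

Fewer than $k$ intervals of length $e$ cannot cover the support of a spread posterior. A greedy scan therefore finds $k$ possible values that are pairwise at least $e$ apart. Against these attackers, the definition thus gives both the goal of [15] and the stronger separation goal proposed at the end of that paper.

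A density $p$ on $\mathbb R$ with $\beta$-Lipschitz logarithm satisfies $1\ge p(s)\int\exp(-\beta|u|)\,du$, so $p\le\beta/2$. The Laplace density attains this value. Hence $\beta/2$ is the best density bound that holds for all smooth attackers even before anything is released.

### 3.2 Discrepancy

DEFINITION 3.3. *Numbers $(h_Q)$ form a* discrepancy profile *if, for every $S\subseteq[n]$, some $\chi\in\{-1,0,1\}^n$ with support $S$ satisfies $|\chi(Q)|\le h_Q$ for all queries $Q$. The* hereditary discrepancy *$H$ is the least constant profile.*

Necessarily $h_Q\ge1$. Fix a profile, and let

$$K=\{z:\ \|z\|_\infty\le1,\ |z(Q)|\le h_Q\text{ for all }Q\}.$$

The next lemma is the rounding argument of Lovász, Spencer and Vesztergombi [18], with signs chosen to control the norm.

LEMMA 3.1. *For every $p\in\mathbb R^n$ there is $s\in\mathbb Z^n$ with $p-s\in K$ and $\|s\|_1\le\|p\|_1$.*

PROOF. Suppose first that $p\in2^{-j}\mathbb Z^n$ with $j\ge1$. Let $S$ contain the coordinates that are odd multiples of $2^{-j}$, and take a signing $\chi\in K$ of $S$. Both vectors $p\pm2^{-j}\chi$ lie in $2^{-j+1}\mathbb Z^n$. Their norms average to $\|p\|_1$, because $|p_i|\ge2^{-j}$ on $S$. Keep one of smaller norm and repeat. The total change lies in $K$, which is convex and symmetric. A general $p$ follows by taking limits, since $K$ is closed and only finitely many $s$ can occur. □

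## 4. BALANCED-NOISE ANONYMIZATION

We use the parameters

$$J=\lceil\log_2n\rceil,\quad \kappa=4\ln(16n),\quad \lambda=3\kappa,\quad L=4\lambda(J+2),$$

$$R=J+2,\qquad r=4t(R+1)+1.$$

Let $\rho(z)=\operatorname{dist}(z,(J+1)K)$. This measures how far a noise vector is from cancelling on all queries.

### 4.1 A Penalty for Unbalanced Noise

We seek a Lipschitz penalty with the following property. Every unbalanced vector can be repaired by an *integer* move, and the penalty falls in proportion to the length of that move. Integer moves are few enough to count, and the fall will outweigh any smooth prior.

Lemma 3.1 supplies such moves, but each leaves a remainder in $K$. To keep remainders from accumulating, we merge them as in a binary counter. For $0\le j<J$, define

$$D_j=K\cap\{p-s:\ p\in\mathbb R^n,\ s\in\mathbb Z^n,\ \|p\|_1\le2^j,\ \|s\|_1\le2^j\}.$$

For an integer $0\le b<2^J$, let $\operatorname{bits}(b)$ be the positions of its binary ones, and put

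$$C_b=K+\sum_{j\in\operatorname{bits}(b)}D_j,\qquad c(b)=\sum_{j\in\operatorname{bits}(b)}(J-j)2^j.$$

Each $C_b$ is a compact subset of $(J+1)K$. The penalty is

$$\Phi(z)=\min_b\,\bigl[\,2\lambda c(b)+L\operatorname{dist}(z,C_b)\,\bigr].$$

It is nonnegative and $L$-Lipschitz, and it vanishes on $K$.

LEMMA 4.1. *For every $z$ there is $v\in\mathbb Z^n$ such that $\rho(z-v)\le1$ and*

$$\Phi(z-v)\le\Phi(z)-\lambda\|v\|_1-\tfrac L2(\rho(z)-1).$$

PROOF. Consider representations

$$z=u+\zeta+\sum_{l\in\operatorname{bits}(b)}(p_l-s_l),$$

where $\zeta\in K$ and $(p_l,s_l)$ is as in the definition of $D_l$. Give such a representation the cost $2\lambda c(b)+L\|u\|_1$. The least cost is $\Phi(z)$. Start from a representation of least cost, and note that $\|u\|_1\ge\rho(z)$.

While $\|u\|_1\ge1$, perform the following step. Subtract $u'=u/\|u\|_1$ from $u$, and let $j$ be the number of trailing ones of $b$.

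- If $j<J$, let $p=u'+\sum_{l<j}p_l$, so that $\|p\|_1\le2^j$. Round $p$ to $s$ by Lemma 3.1. Replace the levels below $j$ by $p-s\in D_j$, and set $b'=b+1$.
- If $j=J$, let $p=u'+\zeta+\sum_{l<J}p_l$, so that $\|p\|_1\le2^J+n\le2^{J+1}$. Round $p$ to $s$. Delete all levels, replace $\zeta$ by $p-s\in K$, and set $b'=0$.

In both cases, the represented point decreases by the integer vector $s-\sum_{l<j}s_l$. This vector has norm at most $2^{j+2}$. In both cases,

$$c(b')-c(b)=(J-j)2^j-\sum_{l<j}(J-l)2^l=J+2-2^{j+1}.$$

The cost therefore changes by

$$2\lambda(J+2-2^{j+1})-L=-L/2-\lambda2^{j+2}.$$

The process takes at least $\rho(z)-1$ steps and ends with $\|u\|_1<1$. Let $v$ be the sum of the integer vectors subtracted. The final representation of $z-v$ gives both claims. □

### 4.2 The Noise Distribution

Let $\psi(s)=1$ for $s\le0$, let $\psi(s)=\cos^2s$ for $0\le s\le\pi/2$, and let $\psi(s)=0$ afterwards. Its derivative is Lipschitz, and $(\psi')^2\le4\psi$.

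Let $U:\mathbb R^n\to\mathbb R$ be any $\kappa$-Lipschitz function. The reader may take $U=0$ until section 5.2. Define the probability density

$$f(z)\ \propto\ \exp\bigl(-U(z)-\Phi(z)\bigr)\ \psi(\rho(z)-r)\prod_{j=1}^n\psi(|z_j|-R).$$

It is Lipschitz, and on its support

$$\|z\|_\infty\le R+2,\qquad |z(Q)|\le(J+1)h_Q+r+2. \tag{1}$$

DEFINITION 4.1. *Given $\beta>0$ and $0<\varepsilon\le1$, let $\tau=\kappa/\beta$ and $N=\lceil26L^2/(\varepsilon\kappa^2)\rceil$. The* balanced-noise release *keeps the quasi-identifiers and replaces the sensitive column by*

$$Y=x+\tau(Z^1+\dots+Z^N),$$

*where the $Z^c$ are independent with density $f$.*

### 4.3 Privacy of Every Output

We first study one copy of the noise as an attacker sees it. Fix $T\ne[n]$ with $|T|\le t$. Fix a slice $\{z:z_T=a\}$ on which $f$ is not identically zero, so that $|a_j|\le R+2$ for $j\in T$. Let $G$ be any $\kappa$-Lipschitz function on the slice; it represents the prior. Define two probability measures on the slice:

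$$\mu\ \text{ with density }\ g\propto\exp(G-U-\Phi)\prod_{j\notin T}\psi(|z_j|-R),$$

$$\nu\ \text{ with density proportional to }\ \exp(G)\,f.$$

Thus $\nu$ is $\mu$ reweighted by the cutoff $\psi(\rho-r)$. The next lemma says that no prior and no known values can push most of the mass against that cutoff.

LEMMA 4.2. *$\mu(\rho>r)\le\mu(\rho\le r)$.*

PROOF. Let $z$ lie in the slice, with $\rho(z)>r$, and take $v$ from Lemma 4.1. Since $\rho(z-v)\le1$, we have $\|z-v\|_\infty\le R$. Hence $|v_j|\le2R+2$ for $j\in T$.

Let $\bar v$ be $v$ with its coordinates in $T$ set to zero. Then $z-\bar v$ lies in the slice, and $\|v-\bar v\|_1\le2t(R+1)=(r-1)/2$. The Lipschitz bounds for $\rho$ and $\Phi$ give

$$\rho(z-\bar v)\le1+\tfrac{r-1}2\le r,$$

$$\Phi(z-\bar v)\le\Phi(z-v)+\tfrac L2(r-1)\le\Phi(z)-\lambda\|\bar v\|_1.$$

In particular, $\bar v\ne0$. All the factors $\psi$ in $g(z-\bar v)$ equal one, and $G-U$ is $2\kappa$-Lipschitz. Since $\lambda=3\kappa$,

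$$g(z)\le\exp(-\kappa\|\bar v\|_1)\,g(z-\bar v).$$

Consequently, at every point of the slice,

$$g(z)\,\mathbf 1[\rho(z)>r]\ \le\sum_{\substack{v\in\mathbb Z^n\setminus\{0\}\\ v_T=0}}\exp(-\kappa\|v\|_1)\,g(z-v)\,\mathbf 1[\rho(z-v)\le r].$$

Now integrate. At most $(2n)^l$ integer vectors have norm $l$, and $\sum_{l\ge1}(2n\exp(-\kappa))^l\le1$. □

LEMMA 4.3. *For $i\notin T$, we have $\mathbb E_\nu(\partial_i\ln f)^2\le(5L)^2$.*

PROOF. Put $V(s)=-\ln\psi(|s|-R)$. Almost everywhere on $\{f>0\}$,

$$\partial_i\ln f=-\partial_i(U+\Phi)+\frac{\psi'}{\psi}(\rho-r)\,\partial_i\rho-V'(z_i).$$

The first term is at most $L+\kappa$ in absolute value.

The normalizing constant $\mathbb E_\mu\psi(\rho-r)$ is at least $\mu(\rho\le r)$, which is at least $1/2$ by Lemma 4.2. Since $(\psi')^2\le4\psi$ and $|\partial_i\rho|\le1$, the second term has second moment at most $4\mu(\rho>r)/\mu(\rho\le r)\le4$.

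For the third term, we have $\nu\le2\mu$, so it suffices to work under $\mu$. Given the other coordinates, $z_i$ has density proportional to $\exp(F-V)$, where $F$ is $(L+2\kappa)$-Lipschitz. Let $\xi^2$ be the second moment of $V'$ under this density. It is finite because $(\psi')^2\le4\psi$.

The function $V'\exp(-V)$ is Lipschitz and vanishes at the ends of the support. Also, $V''\le2+(V')^2/2$ almost everywhere. Integration by parts gives

$$\xi^2=\mathbb EV''+\mathbb E[V'F']\le2+\xi^2/2+(L+2\kappa)\xi.$$

Thus $\xi\le2L+4\kappa+2$. By the triangle inequality, the $L^2(\nu)$ norm of $\partial_i\ln f$ is at most

$$L+\kappa+2+\sqrt2\,(2L+4\kappa+2).$$

This is at most $5L$, because $L\ge36\kappa$ and $\kappa\ge1$. □

The bound for one copy is of order $L$, whereas the prior has Lipschitz constant $\kappa$. Summing $N$ copies closes this gap.

THEOREM 1. *Consider the balanced-noise release and any $(t,\beta)$-smooth prior. For every value of $X_T$, every output of positive density given that value, and every $i\notin T$, the posterior density of $X_i$ is at most $(1+\varepsilon)\beta/2$. In particular, with $\beta=1/(ke)$ and $\varepsilon=1$, the release is $(k,e,t)$-anonymous.*

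PROOF. Fix $X_T$ and the output $y$. Let $p$ be the conditional prior density of the other coordinates, and write $Z=\sum_cZ^c$. Expanding the convolution in Bayes' formula writes the posterior as a mixture over the values of $Z^1_T,\dots,Z^N_T$. It suffices to prove the bound for each component.

In a component, the remaining noise coordinates have joint density proportional to

$$\exp\Bigl(G\Bigl(\sum_cz^c\Bigr)\Bigr)\prod_cf(z^c),\qquad G(z)=\ln p\bigl((y-\tau z)_{[n]\setminus T}\bigr).$$

The function $G$ is $\kappa$-Lipschitz, since $\tau\beta=\kappa$. Put

$$\theta=(\partial_iG)(Z),\qquad \sigma_c=(\partial_i\ln f)(Z^c),\qquad \bar\sigma=\frac1N\sum_c\sigma_c.$$

Then $|\theta|\le\kappa$. Given the other copies, $Z^c$ has a law of the form $\nu$. Lemma 4.3 therefore gives $\mathbb E\sigma_c^2\le25L^2$.

The joint density is Lipschitz with compact support, and its logarithmic derivative in $z^c_i$ is $\sigma_c+\theta$. Hence $\sigma_c+\theta$ has mean zero given the other copies. So $\mathbb E[\sigma_d(\sigma_c+\theta)]=0$ for $d\ne c$, and

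$$\mathbb E[\bar\sigma(\bar\sigma+\theta)]=\frac1{N^2}\sum_c\mathbb E[\sigma_c(\sigma_c+\theta)]\le\frac{5L(5L+\kappa)}N\le\varepsilon\kappa^2.$$

Writing $\xi^2=\mathbb E(\bar\sigma+\theta)^2$, we obtain $\xi^2\le\varepsilon\kappa^2+\kappa\xi$. Therefore $\xi\le(1+\varepsilon)\kappa$.

Given an interval $I$, let $\varphi$ rise linearly from $-1$ to $1$ on $I$ and be constant on either side. Integrate by parts in $z_i^c$, and average over $c$:

$$\frac2{|I|}\Pr(Z_i\in I)=\mathbb E\varphi'(Z_i)=-\mathbb E[\varphi(Z_i)(\bar\sigma+\theta)]\le(1+\varepsilon)\kappa.$$

Since $X_i=y_i-\tau Z_i$, its density is at most $(1+\varepsilon)\kappa/(2\tau)=(1+\varepsilon)\beta/2$. □

Three remarks extend the scope of the theorem.

*Local smoothness.* Only the prior on the box of tables compatible with $y$ enters the posterior. A Lipschitz function on that box extends to the whole space, so smoothness is needed only there.

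*Further noise.* Adding independent noise preserves the theorem, since we may condition on that noise. The release can therefore be combined with any differentially private mechanism that adds bounded, data-independent noise to $x$. Both guarantees then hold, and the widths add.

*Integer values.* Suppose the prior outside $T$ is on the integers, and a unit change in one value changes it by a factor of at most $\exp(\beta)$. First add independent triangular noise on $[-1,1]$ to each value. The new density is the multilinear interpolation of the old prior, so it is smooth with parameter $\beta'=\exp(\beta)-1$. After a release with parameter $\beta'$, an interval $I$ contains the original value with posterior probability at most $(1+\varepsilon)\beta'(|I|+2)/2$.

## 5. AGGREGATE QUERY ANSWERING

### 5.1 Lower and Upper Bounds

An analyst evaluates a query on the released table and attaches a public error bound to the answer.

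THEOREM 2. *For every discrepancy profile, every table and every output of the balanced-noise release,*

$$|Y(Q)-x(Q)|=O\!\left(\frac{(h_Q+t)\log^4n}{\varepsilon\beta}\right)\ \text{ for all }Q,\qquad \|Y-x\|_\infty=O\!\left(\frac{\log^4n}{\varepsilon\beta}\right).$$

*The constants are absolute. In particular, there is a $(k,e,t)$-anonymous scheme in which each query $Q$ has width $O(ke(h_Q+t)\log^4n)$.*

PROOF. Multiply (1) by $\tau N=O(\log^3n/(\varepsilon\beta))$, and use $h_Q\ge1$ and $r=O(1+t\log n)$. Let $W(y)$ be the set of tables satisfying the resulting inequalities. □

COUNT is exact, and the bound for AVERAGE is that for SUM divided by $|Q|$. The second inequality bounds the error of MIN, MAX and every other order statistic, over any set of records.

**Ad hoc conditions.** The queries need not be known in advance. Fix a prefix-free binary encoding of conditions, and let $\ell(Q)$ be the length of the shortest condition selecting $Q$. Then

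$$h_Q=\sqrt{2|Q|(\ell(Q)+2)}$$

is a profile for all these sets at once. Indeed, by Hoeffding's inequality, a random signing of any $S$ violates the bound for $Q$ with probability at most $2^{-\ell(Q)-1}$. By Kraft's inequality, these probabilities sum to at most $1/2$. One $(k,e,t)$-anonymous release therefore gives every condition the width

$$O\Bigl(ke\bigl(\sqrt{|Q|\,\ell(Q)}+t\bigr)\log^4n\Bigr).$$

This is an existence statement. The sampler below needs an explicit list of queries.

### 5.2 Sampling the Release

The penalty $\Phi$ need not be convex. Nor would a sampler with small total variation error suffice, since it could create exposing outputs. We choose $U$ so that exact rejection sampling is efficient.

Let $A$ be the $m\times n$ incidence matrix of the workload. Suppose $A=A_1A_2$, where the rows of $A_1$ have Euclidean norm at most $\gamma$ and the columns of $A_2$ have Euclidean norm at most 1. We use two published results.

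- Vectors of Euclidean norm at most 1 have a signed sum in $5B$, for every convex body $B$ of standard Gaussian measure at least $1/2$ [2]. A Gaussian union bound over the rows of $A_1$ then shows that $h=5\gamma\sqrt{2\ln(4m)}$ is a constant profile.
- The least possible $\gamma$ is $O(H\log(2m))$, and it can be approximated by semidefinite programming [20]. We can therefore obtain $h=O(H\log^{3/2}(2m))$.

Use the profile $h$, and define

$$M=\tfrac\kappa2(I+A_2^{\mathsf T}A_2),\qquad q(z)=\tfrac12z^{\mathsf T}Mz,\qquad U(z)=\min_u\,[\,q(z-u)+\kappa\|u\|_1\,].$$

The function $U$ is nonnegative and $\kappa$-Lipschitz. Its minimizer $u$ is unique, and is zero exactly on $\Gamma=\{z:\|Mz\|_\infty\le\kappa\}$. On $\Gamma$ we have $U=q$.

For $z\notin\Gamma$, let $i$ be the first index with $u_i\ne0$. Let $d(z)$ be the $i$th unit vector multiplied by $\operatorname{sign}(u_i)$. Optimality gives $(M(z-u))_i=\kappa\operatorname{sign}(u_i)$. Keeping the same $u$ and using $M_{ii}\le\kappa$, we get

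$$U(z-d(z))\le U(z)-\kappa+M_{ii}/2\le U(z)-\kappa/2. \tag{2}$$

Thus the iteration $z\mapsto z-d(z)$ always reaches $\Gamma$. Algorithm 1 guesses this path in reverse.

**Algorithm 1** One trial for sampling from $f$

```
1. draw z_0 from the Gaussian N(0, M^(-1))
   draw l >= 0 with probability 2^(-l-1)
   draw d_1, ..., d_l uniformly from the 2n signed unit vectors
   set z_j = z_(j-1) + d_j for j = 1, ..., l, and set z = z_l
2. reject unless z_0 is in Γ and, for j = 1, ..., l,
   z_j is outside Γ and d(z_j) = d_j
3. continue with probability
      (4n)^l exp(U(z_0) - U(z)) ψ(ρ(z) - r) ∏_i ψ(|z[i]| - R)
   and otherwise reject
4. draw E from the exponential distribution with mean 1
   output z if Φ(z) <= E, and otherwise reject
```

THEOREM 3. *Assume exact real arithmetic and exact Gaussian and uniform draws. Given the factorization, the balanced-noise release with profile $5\gamma\sqrt{2\ln(4m)}$ can be sampled exactly by solving an expected $O(\varepsilon^{-1}\log^2n)$ linear and convex quadratic programs, each of size polynomial in $n$ and $m$.*

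PROOF. *Correctness.* By (2), the number in step 3 is at most $(4n\exp(-\kappa/2))^l\le1$. Each $z$ has exactly one path that passes step 2. That path is proposed with density proportional to $\exp(-U(z_0))(4n)^{-l}$. Step 4 accepts with probability $\exp(-\Phi(z))$. The product of the three factors is proportional to $f(z)$.

*Acceptance.* A trial succeeds whenever $l=0$ and $z_0\in\Gamma\cap K$. Each coordinate of $z_0$ has variance at most $2/\kappa$. Each coordinate of $Mz_0$ has variance at most $\kappa$. Each $z_0(Q)$ has variance at most $2\gamma^2/\kappa$, since $A_2M^{-1}A_2^{\mathsf T}\preceq(2/\kappa)I$. By Gaussian tail bounds, each of these three families of constraints fails with probability at most $1/8$. A trial therefore succeeds with probability at least $1/4$.

*Cost.* Steps 2 and 3 need at most $l+1$ quadratic programs and one linear program, and $\mathbb El=1$. In step 4, only counters $b\le E/(2\lambda)$ matter, because $c(b)\ge b$. For a given $b$, there are at most $(2n+1)^b$ choices of the integer vectors $s_j$ in a representation. Once they are fixed, minimizing the cost is a linear program. Step 4 thus solves at most

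$$2(2n+1)^{E/(2\lambda)}\le2\exp(E/2)$$

programs, and the last expression has mean 4. Finally, we need $N=O(\varepsilon^{-1}\log^2n)$ samples. □

**Range queries.** Take a fixed number $d$ of ordered quasi-identifiers, so that $m\le n^{2d}$. In rank space, each range is a disjoint union of $O(\log^dn)$ dyadic boxes, and each record lies in $O(\log^dn)$ such boxes. This gives a factorization with $\gamma=O(\log^dn)$. All range queries therefore receive width

$$O\bigl(ke(\log^{d+1/2}n+t)\log^4n\bigr)$$

from a $(k,e,t)$-anonymous release that is sampled as in Theorem 3.

## 6. LIMITS OF DETERMINISTIC BOUNDS

We use two properties of a $(k,e)$-spread variable $X$. Its support has diameter at least $(k-1)e$. Also, for every real $c$,

$$\mathbb E(X-c)^2\ge(ke)^2/72. \tag{3}$$

To see (3), note that the interval of length $\lfloor k/2\rfloor e$ centered at $c$ has probability at most $1/2$, and its radius is at least $ke/6$.

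### 6.1 The Optimal Width

In both lemmas below, the prior is a product of Laplace distributions of scale $ke$. It is smooth for every choice of the known set.

LEMMA 6.1. *In any $(k,e,t)$-anonymous scheme, a query $Q$ with $|Q|\le t+1$ has width at least $|Q|(k-1)e$.*

PROOF. Let $\Delta=(k-1)e$, and apply Definition 3.2 with $T=Q\setminus\{i\}$ for each $i\in Q$. Given almost any output, $X_Q$ is bounded. Moreover, each of its coordinates, given the others, almost surely has a support of diameter at least $\Delta$.

We claim that if a vector $(X_1,\dots,X_s)$ has these properties and its sum lies in $[a,a']$ almost surely, then $a'-a\ge s\Delta$. We use induction, starting from the trivial case $s=0$.

Let $b$ be the essential supremum of $X_s$, and let $S=X_1+\dots+X_{s-1}$. Given the other coordinates, the support of $X_s$ contains a point at most $b-\Delta$. Hence $S\ge a-b+\Delta$ almost surely.

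For $\eta>0$, the event $X_s>b-\eta$ has positive probability. Given almost any such value of $X_s$, the other coordinates satisfy the induction hypothesis, and

$$a-b+\Delta\le S\le a'-b+\eta.$$

Thus $a'-a-\Delta+\eta\ge(s-1)\Delta$. Let $\eta$ tend to zero. □

A *sub-table* consists of the records in a nonempty set $S\subseteq[n]$, with the queries $Q\cap S$. Each sub-table may use its own scheme.

LEMMA 6.2. *If every sub-table has a $(k,e,0)$-anonymous scheme with all widths at most $w$, then*

$$H\le1+\frac{6w}{ke}\sqrt{2\ln(4n)\ln(8m)}.$$

PROOF. For the sub-table $S$, draw an output, and then two independent tables $X,X'$ from its posterior. Their difference has sum at most $w$ in absolute value on every query. By (3), $\mathbb E\|X-X'\|_2^2\ge|S|(ke)^2/36$. Rescaling a suitable outcome gives a vector $d_S$ supported in $S$ such that

$$\|d_S\|_2^2=|S|,\qquad |d_S(Q)|\le\omega:=6w/(ke)\ \text{ for all }Q.$$

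Set $d_\emptyset=0$. To sign a given set $S_0$, we run a walk in the manner of Bansal [3]. Start at $z=0$, and let $S$ be the current set of $i\in S_0$ with $|z_i|<1$. Move according to $dz=d_S\,dB$, where $B$ is a standard Brownian motion. The set $S$ changes at most $n$ times.

Let $V=\sum_{i\in S_0}(1-z_i^2)$, so that $V\le|S|$. The time derivative of $\mathbb EV$ is $-\mathbb E|S|\le-\mathbb EV$. At time $\ln(4n)$ we therefore have $\mathbb EV\le1/4$, so $V\le1$ with probability at least $3/4$.

Each $z(Q)$ is a continuous martingale whose quadratic variation by then is at most $\omega^2\ln(4n)$. With probability at least $3/4$, all queries satisfy $|z(Q)|\le\omega\sqrt{2\ln(4n)\ln(8m)}$. Take an outcome in which both events hold, and round the coordinates in $S_0$ to their nearest signs. This changes each sum by at most $\sum_{i\in S_0}(1-|z_i|)\le V\le1$. □

THEOREM 4. *Consider a workload of $m$ queries with hereditary discrepancy $H$, whose largest query has $s$ records. Let $w^*$ be the infimum of the numbers $w$ such that every sub-table has a $(k,e,t)$-anonymous scheme with all widths at most $w$. For absolute constants $c_1,c_2>0$,*

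$$c_1\left(\frac H{\sqrt{\log n\,\log(2m)}}+\min(t,s)\right)\ \le\ \frac{w^*}{ke}\ \le\ c_2\bigl(H+\min(t,s)\bigr)\log^4n.$$

PROOF. Section 4 uses $n$ only as an upper bound on the number of records, and $H$ is a profile for every sub-table. If $t\le s$, the upper bound is the first inequality of Theorem 2. If $t>s$, sum the second inequality over the records of a query.

For the lower bound, apply Lemma 6.1 to a sub-table of $\min(t+1,s)$ records taken from a largest query. This gives $w^*\ge\min(t+1,s)\,ke/2$. In particular $w^*\ge ke/2$, which absorbs the additive 1 in Lemma 6.2. Averaging the two lower bounds finishes the proof. □

The limit on the attacker's knowledge is therefore necessary. If he may know all the other records, Lemma 6.1 makes the width of every query at least linear in its size.

### 6.2 The Cost of Preserving the Variance

One argument for permutation in [15] is that, unlike noise, it preserves statistics such as the variance. This property alone can force wide bounds.

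THEOREM 5. *Order the records by a quasi-identifier with distinct values, and suppose $x_1\le\dots\le x_n\le x_1+\Lambda$, where $\Lambda>0$. Let $W$ be a set of tables containing $x$, all with the same mean and variance. If $W$ carries a distribution in which every coordinate is $(k,e)$-spread, then some range query has width at least $n(ke)^2/(144\Lambda)$ on $W$.*

PROOF. Let $Q_j=\{j,\dots,n\}$, and let $w$ be the largest width of these queries on $W$. Every $x'\in W$ has the same sum and the same Euclidean norm as $x$. Summation by parts gives

$$\|x-x'\|_2^2=2\langle x,x-x'\rangle=2\sum_{j=2}^n(x_j-x_{j-1})\bigl(x(Q_j)-x'(Q_j)\bigr)\le2\Lambda w.$$

By (3), the left side has expectation at least $n(ke)^2/72$. □

For $\Lambda=O(ke)$, the width is $\Omega(nke)$. This applies to every permutation or swapping method that leaves all values spread, including methods with overlapping or secret groups. On the same tables and queries, alternating signs show that $H=1$. Balanced noise then gives width $O(ke(1+t)\log^4n)$.

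## 7. RELATED WORK

Koudas, Srivastava, Yu and Zhang [15] introduced (k,e)-anonymity together with deterministic bounds from permuted tables. Anatomy [24] is a closely related form of release. Our privacy goal combines several earlier ideas. Li, Tao and Xiao [17] limit the attacker's confidence in short intervals. Martin et al. [19] allow a bounded amount of worst-case background knowledge. Xiao, Tao and Koudas [25] let the attacker know the algorithm. Evfimievski, Gehrke and Srikant [10] require protection for every output, and Pufferfish [14] describes attackers by a class of priors. Our goal bounds the attacker's confidence, and it does not replace the likelihood-ratio guarantee of differential privacy.

Muthukrishnan and Nikolov [21] and Nikolov, Talwar and Zhang [22] connected private query answering to hereditary discrepancy. Correlated Gaussian noise derived from the workload, which our sampler uses as a proposal, belongs to that line of work. Chen, Sridharan and Steurer [7] give recent efficient algorithms for pure privacy. These accuracy guarantees hold in expectation or with high probability.

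The closest work on deterministic accuracy is that of Dagan and Kur [8]. Their error bound holds with probability one, under approximate differential privacy. Farokhi and Sandberg [11] design constrained noise by minimizing Fisher information, and the cosine-squared shape appears in their work. Fisher information is an average over the noise. Theorem 1 needs a bound after conditioning on any output, under any smooth prior and with any t records known. Lemmas 4.1 and 4.2 provide this. We know of no earlier scheme that has such a guarantee together with deterministic widths near the discrepancy for general workloads.

Several proof devices come from elsewhere. The binary counter is the logarithmic method of Bentley and Saxe [5], and maintaining low discrepancy with few changes is studied by Gupta et al. [12]. The averaging in Theorem 1 follows the idea behind Stam's inequality [23]. Lipschitz extensions are standard in differential privacy [6]. Lemma 6.1 is similar in spirit to Bárány's argument for balancing games [4]. The walk in Lemma 6.2 follows Bansal [3]; see also Larsen [16].

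## 8. CONCLUSION

Against attackers who know t records and have smooth beliefs about the rest, deterministic query bounds are compatible with privacy for every output. For the worst sub-table, the optimal width is ke(H + min(t,s)) up to polylogarithmic factors, where s is the largest query size. For range queries in fixed dimension and fixed t, this is polylogarithmic in n, whereas permutation needs linear width on some tables.

Several questions remain. The factor log⁴ n and the constants would have to be reduced for practical use, and we have not analyzed a finite-precision sampler. Two independent releases may have nearly disjoint sets of compatible tables, so repeated publication needs a separate treatment. Finally, our lower bound concerns the worst sub-table, and the optimal width for one given set of records can be smaller.
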